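\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[numbers,square]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}

\title{The Chi-Bar-Square Test of a Random-Effects Variance Is Conservative in Every Design When the Error Variance Is Known}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the likelihood ratio test of a variance component against larger values in a Gaussian linear mixed-effects model with one component besides the error variance. The usual reference law, an equal mixture of $\chi^2_0$ and $\chi^2_1$, is derived for a growing number of clusters. We prove that, when the error variance is known, this law bounds the null tail from above for every design, number of clusters, null value and threshold. No smaller bound holds for all designs. Consequently the lower end of the profile likelihood interval is a valid confidence limit in finite samples. With known error variance, the tail is also at most $3\sqrt3/4$ times that of the limit law for a fixed number of large clusters. The factor drops to one if the design is nearly balanced or the null variance is not small. When the error variance is estimated, the mixture bound fails in the far tail. For that case we give corrections that depend only on degrees of freedom and vanish as the clusters grow.
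\end{abstract}

\section{Introduction}

Linear mixed-effects models are a standard tool for clustered and longitudinal data~\cite{Laird}, meta-analysis~\cite{Hardy} and small area estimation~\cite{Fay}. A basic question in these applications is whether a random effect is present, and how large its variance must be. It is commonly answered by the likelihood ratio, computed from the maximum likelihood (ML) or restricted ML (REML) criterion.

The reference law for this statistic is asymptotic. Self and Liang~\cite{Self} and Stram and Lee~\cite{Stram} obtained the mixture $\frac12\chi^2_0+\frac12\chi^2_1$ by letting the number $m$ of clusters tend to infinity. For fixed $m$ the variance cannot be estimated consistently. Chang, Huang and Ing~\cite{Chang} showed that a positive variance then has an ML estimator with a scaled $\chi^2_m$ limit, and derived a confidence interval from this limit. Their result needs growing clusters and asymptotically orthogonal covariates.

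Several methods avoid these limits. Crainiceanu and Ruppert~\cite{CR} represented the exact null law so that it can be simulated for a given design. There are also exact pivots~\cite{HF} and split likelihood ratios~\cite{ZhangUI}. Score intervals are uniformly valid near the boundary~\cite{Zhang,EB,SE}, but their asymptotic theory requires the information to be spread over more and more directions, which excludes a fixed $m$. As for the ordinary test, simulations have long suggested that it tends to be conservative~\cite{PB,CR,Scheipl}. We know of no proof for unbalanced designs. In the balanced case with known error variance, the statistic is a function of one gamma variable, and the claim follows from an inequality for gamma tails; see Harremo\"es~\cite{Harremoes}. In general the statistic is the supremum of a non-Gaussian process that can have several local maxima.

We prove that the mixture is a finite-sample upper bound whenever the error variance is known. No condition is placed on the covariates, the cluster sizes or $m$. Known error variances are the standard assumption in meta-analysis and in the Fay--Herriot model, and they describe the limit of a fixed number of large clusters. We then compare the statistic with its fixed-$m$ limit, which yields a finite-sample counterpart of the lower confidence limit in~\cite{Chang}. Finally, we carry the bounds over to an unknown error variance, at an explicit cost. All results concern the upper tail, and hence tests against larger variances and lower confidence limits.

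The proof starts by counting upcrossings, as in Davies~\cite{Davies}. Our main step is an integration by parts that bounds the count by a deterministic integral and loses nothing in balanced designs. It uses a density inequality for gamma sums, in which we borrow from Sz\'ekely and Bakirov~\cite{SB} the device of adding an exponential variable.

Section~\ref{s:model} defines the model and the statistics. Section~\ref{s:main} states the bounds, Section~\ref{s:num} evaluates them, and Section~\ref{s:disc} discusses what remains open. The proofs are in the appendices.

\section{Linear Mixed-Effects Models}\label{s:model}

Let $\bm y\in\mathbb R^N$ follow
\begin{equation}\label{model}
\bm y=\bm X\bm\beta+\bm Z\bm b+\bm\epsilon,\qquad
\bm b\sim N(\bm 0,\sigma^2\bm I_m),\quad \bm\epsilon\sim N(\bm 0,v^2\bm I_N),
\end{equation}
where $\bm b$ and $\bm\epsilon$ are independent and $\bm X,\bm Z$ are arbitrary known matrices. Write $\theta=\sigma^2/v^2$. Known unequal error variances are covered by rescaling the rows.

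Let $n=N-\operatorname{rank}(\bm X)$, and let the columns of the $N\times n$ matrix $\bm O$ be an orthonormal basis of the orthogonal complement of the column space of $\bm X$. Denote the positive eigenvalues of $\bm O'\bm Z\bm Z'\bm O$ by $\lambda_1\ge\dots\ge\lambda_k$. We assume $k\ge1$, and set $\nu=n-k$ and $\lambda_i=0$ for $i>k$. Thus $k\le m$ and $\nu$ are the between-cluster and residual degrees of freedom.

The restricted likelihood is the likelihood of $\bm O'\bm y$. Its law does not depend on $\bm\beta$, even when $\bm\beta$ is random. Hence, in a model with several random effects such as that of~\cite{Chang}, one variance can be studied by moving the columns of the other effects into $\bm X$. Those effects may be non-Gaussian and correlated with $\bm b$.

Fix $\theta_0\ge0$. We test $\theta=\theta_0$ against $\theta>\theta_0$, and all probabilities are computed under $\theta=\theta_0$ unless stated otherwise. As in~\cite{CR}, a rotation of $\bm O'\bm y$ gives independent variables $U_i\sim N(0,v^2(1+\theta\lambda_i))$. Put
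\[
G_i=\frac{U_i^2}{2v^2(1+\theta_0\lambda_i)},\qquad
w_i=\frac{\lambda_i}{1+\theta_0\lambda_i}.
\]
The $G_i$ are independent gamma variables with shape $1/2$ and unit scale. For known $v^2$, the restricted log-likelihood ratio of $\theta_0+t$ to $\theta_0$ and the test statistic are
\begin{equation}\label{L}
L(t)=\sum_{i=1}^k\Big\{\frac{tw_i}{1+tw_i}G_i-\frac12\log(1+tw_i)\Big\},
\qquad T=2\sup_{t\ge0}L(t).
\end{equation}
For unknown $v^2$ and $\nu\ge1$, profiling out $v^2$ gives
\begin{equation}\label{Tt}
\tilde T=\sup_{t\ge0}\bigg\{-n\log\bigg(1-\frac{\sum_{i\le k}G_i\,tw_i/(1+tw_i)}{\sum_{i\le n}G_i}\bigg)-\sum_{i=1}^k\log(1+tw_i)\bigg\}.
\end{equation}

The ML statistics contain the same quadratic forms. Their logarithmic sums use the eigenvalues of $\bm Z\bm Z'$, which by interlacing are at least the $\lambda_i$, and the ML form of \eqref{Tt} has $N$ as its leading factor. In particular, for known $v^2$ the ML statistic is at most $T$.

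We write $\Phi$ for the standard normal distribution function, $\bar\Phi=1-\Phi$, and $\chi^2_{k,p}$ for the $p$-quantile of $\chi^2_k$. Define
\[
\Theta_k=\frac{\sqrt{2\pi}\,(k/2)^{(k-1)/2}e^{-k/2}}{\Gamma(k/2)} .
\]
Stirling's inequality gives $\Theta_k<1$.

\section{Finite-Sample Properties}\label{s:main}

\subsection{Bounds with known error variance}

Our main result needs no assumption beyond the model.

\begin{thm}\label{t1}
Suppose that \eqref{model} holds and $v^2$ is known. For every $\bm X$, $\bm Z$, $\theta_0\ge0$ and $u\ge0$,
\[
\Prob(T>u)\le\Theta_k\,\bar\Phi(\sqrt u)<\tfrac12\Prob(\chi^2_1>u).
\]
The same bound holds for the ML statistic.
\end{thm}

The profile likelihood set with cut-off $u$ consists of the values of $\theta$ whose log-likelihood is within $u/2$ of the maximum. If its infimum exceeds the true value, then both the maximizer exceeds the true value and the true value is excluded, so that $T>u$ there. This gives the second part of the following corollary.

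\begin{coro}\label{c1}
Under the assumptions of Theorem~\ref{t1}, let $0<\alpha<1/2$. The test that rejects when $T>\chi^2_{1,1-2\alpha}$ has size below $\alpha$. For every true $\theta\ge0$, the lower end of the nominal $100(1-2\alpha)\%$ profile likelihood interval exceeds $\theta$ with probability below $\alpha$.
\end{coro}

If all $w_i$ are equal, then $T=k(x-1-\log x)\,1\{x>1\}$ with $x=2\sum_{i\le k}G_i/k$. Its tail is
\begin{equation}\label{Q}
Q_k(u)=\Prob(\chi^2_k>kx_u),\qquad\text{where } x_u\ge1 \text{ solves } k(x_u-1-\log x_u)=u.
\end{equation}
By the central limit theorem, $Q_k(u)\to\bar\Phi(\sqrt u)$ as $k\to\infty$. Hence, at every $u$, the mixture tail is the supremum of $\Prob(T>u)$ over all designs.

The law \eqref{Q} is also the limit of $T$ when $k$ and $\theta_0>0$ are fixed and $\lambda_k\to\infty$, because then every $w_i\to1/\theta_0$. Inverting this limit gives the lower confidence limit $k\hat\sigma^2/\chi^2_{k,1-\alpha}$, where $\hat\sigma^2$ is the REML estimator. For $k=m$ this has the form of the lower limit in~\cite{Chang}. The next theorem shows how far this calibration can be trusted in finite samples.

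\begin{thm}\label{t2}
Under the assumptions of Theorem~\ref{t1}, the following hold.
\begin{enumerate}
\item[(i)] For every design and every $u\ge0$, $\Prob(T>u)\le\frac{3\sqrt3}{4}\,Q_k(u)$.
\item[(ii)] If $\theta_0\lambda_k\ge1$ or $\lambda_1\le2\lambda_k$, then $\Prob(T>u)\le Q_k(u)$ for every $u\ge0$.
\item[(iii)] For every fixed design and $\theta_0$, $\Prob(T>u)/Q_k(u)\to1$ as $u\to\infty$.
\end{enumerate}
\end{thm}

Note that in the one-way layout with cluster sizes $n_i$ and at most an intercept in $\bm X$, the condition $\theta_0\lambda_k\ge1$ holds once every $n_i\ge v^2/\sigma^2$, however unequal the sizes are. If the cut-off solves $Q_k(u)=\alpha$, the lower profile likelihood limit therefore errs with probability at most $\alpha$ under (ii), and at most $1.3\alpha$ always.

\subsection{Bounds with unknown error variance}

Theorem~\ref{t1} is false for $\tilde T$. Indeed, for equal $w_i$,
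\[
\tilde T=\Big\{\nu\log\frac{\nu}{n(1-\xi)}+k\log\frac{k}{n\xi}\Big\}1\{\xi>k/n\},\qquad \xi\sim\mathrm{Beta}(k/2,\nu/2),
\]
so that $e^{u/2}\Prob(\tilde T>u)$ has a positive limit as $u\to\infty$. Some correction is thus unavoidable.

With $F_{k,\nu}$ denoting an $F$ variable, put
\[
\Psi(p)=\Prob\big\{n\log(1+kF_{k,\nu}/\nu)>\chi^2_{k,1-p}\big\},\qquad 0\le p\le1.
\]
We also consider the statistic $T^\circ$ obtained from $T$ by replacing $v^2$ with its REML estimator under $\theta=\theta_0$.

\begin{thm}\label{t3}
Suppose that \eqref{model} holds and $v^2$ is unknown. Fix $u\ge0$, and let $p(u)\le1$ be any applicable upper bound on $\Prob(T>u)$ from Theorem~\ref{t1} or Theorem~\ref{t2}.
\begin{enumerate}
\item[(i)] If $\nu\ge1$, then $\Prob(\tilde T>u)\le\Psi(p(u))$. The same holds for the ML statistic, with $N$ in place of $n$ in $\Psi$.
\item[(ii)] If $\nu\ge3$, then $\Prob(T^\circ>u)\le\{n/(\nu-2)\}^{1/2}\,p(u)$.
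\end{enumerate}
\end{thm}

For fixed $k$, we have $\Psi(p)\to p$ as $\nu\to\infty$. Since $\Theta_k<1$, the ordinary test needs no correction once there are enough residual degrees of freedom.

\begin{coro}\label{c2}
For $k\ge1$ and $0<\alpha<1/2$ there is $\nu_0=\nu_0(k,\alpha)$ with the following property. In every model \eqref{model} with this $k$ and with $\nu\ge\nu_0$, and for every $\theta_0\ge0$, the REML test that rejects when $\tilde T>\chi^2_{1,1-2\alpha}$ has size at most $\alpha$.
\end{coro}

No individual cluster is required to be large in Corollary~\ref{c2}. Part (ii) of Theorem~\ref{t3} is useful for many clusters too, since its factor depends essentially on $k/\nu$ alone.

\section{Numerical Values}\label{s:num}

Table~\ref{tab} evaluates the bounds at $u=2.7055$, the nominal $5\%$ point of the mixture. The entries are computed from the formulas above.

\begin{table}[ht]\centering
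\caption{Size of the nominal $5\%$ test with known error variance.}\label{tab}
\smallskip
\begin{tabular}{lcccc}
\hline
$k$ & 1 & 2 & 4 & 10\\\hline
Balanced design, $Q_k(u)$ & 0.020 & 0.026 & 0.031 & 0.037\\
Bound of Theorem~\ref{t2}(i) & 0.026 & 0.034 & 0.041 & 0.048\\
Bound of Theorem~\ref{t1} & 0.043 & 0.046 & 0.048 & 0.049\\\hline
\end{tabular}
\end{table}

For unknown $v^2$, take a random-intercept model with five clusters, an overall mean and $N=65$, so that $k=4$ and $\nu=60$. Theorems~\ref{t2}(i) and~\ref{t3}(i) bound the size of the nominal $5\%$ REML test by $0.0496$. This holds for every allocation of the observations to five nonempty clusters.

\section{Discussion}\label{s:disc}

With known error variance, the many-cluster law of the one-sided likelihood ratio is its exact worst case over all designs. In this sense the test remains valid for few clusters, although the variance cannot be estimated consistently.

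We conjecture that the factor $3\sqrt3/4$ in Theorem~\ref{t2}(i) can always be replaced by one. We have proved this only under the conditions in part (ii); part (iii) shows that no smaller factor is possible for any design. We also do not claim that the corrections in Theorem~\ref{t3} are the smallest possible.

The opposite tail behaves differently. For $k=1$ and $\theta_0>0$, the estimator falls below $\theta_0$ with probability $\Prob(\chi^2_1<1)>1/2$, so the normal bound fails on that side. A valid two-sided interval can be formed by pairing our lower limit with an upper limit from an exact pivot~\cite{HF}. Finally, other random effects were removed here by projection. Our results do not cover the statistic that maximizes jointly over several variance components, which can be anti-conservative~\cite{SE}.

\appendix
\section{Auxiliary Lemmas}

Throughout the appendices $a=1/2$, $A=k/2$, and sums run over $i=1,\dots,k$. Gamma variables have unit scale. We write $t=e^\tau$, regard $L$ as a function of $\tau\in\mathbb R$, and use a dot for $d/d\tau$. Put
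\[
x_i=tw_i,\quad s_i=\frac{x_i}{1+x_i},\quad r_i=1-s_i,\quad \psi(s)=-\log(1-s)-s,
\]
\[
K=a\sum\log(1+x_i),\quad M=a\sum s_i,\quad I=a\sum s_i^2,\quad D=K-M=a\sum\psi(s_i).
\]
Then $\dot s_i=s_ir_i$, $\dot K=M$, $\dot M=M-I$ and $\dot D=I$. For $c>0$ define
\begin{equation}\label{Lam}
R=c+D,\qquad \rho=\frac IR,\qquad
h=\frac{a\sum s_i^2(\rho-r_i)_+}{R\sqrt I},\qquad
\Lambda(c)=\int_{-\infty}^\infty h\,d\tau .
\end{equation}

The first lemma concerns a single value of $\tau$.

\begin{lem}\label{l1}
Let $s_1,\dots,s_k>0$ and $I=a\sum s_i^2$. Let $Y_1,\dots,Y_k$ be gamma variables with shape $a$ and let $\mathcal E$ be standard exponential, all independent. Put $S=\sum s_i(Y_i-a)$, and let $f_i$ be the continuous density of $S+s_i\mathcal E$. For every nonnegative nondecreasing function $g$,
\[
\sum s_i^2f_i(0)g(s_i)\le\frac{\Theta_k}{\sqrt{2\pi I}}\sum s_i^2g(s_i).
\]
\end{lem}

The second lemma reduces the tail of $T$ to the deterministic integral $\Lambda$, and the last two bound that integral.

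\begin{lem}\label{l2}
For $c>0$, $\displaystyle\ \Prob(T>2c)\le\frac{\Theta_k}{\sqrt{2\pi}}\int_c^\infty e^{-l}\Lambda(l)\,dl$.
\end{lem}

\begin{lem}\label{l3}
For all $w_1,\dots,w_k>0$ and $c>0$, $\ \Lambda(c)\le(2c)^{-1/2}$.
\end{lem}

\begin{lem}\label{l4}
Let $x(c)>0$ solve $A\{x-\log(1+x)\}=c$, and put $\Lambda_0(c)=1/\{\sqrt A\,x(c)\}$. Then $\Lambda(c)\le\frac{3\sqrt3}4\Lambda_0(c)$. If $\max w_i\le2\min w_i$, then $\Lambda(c)\le\Lambda_0(c)$.
\end{lem}

\section{Theoretical Proofs}

\subsection{Proof of Theorem \ref{t1}}

For $u>0$, Lemmas~\ref{l2} and~\ref{l3} and the substitution $l=z^2/2$ give
\[
\Prob(T>u)\le\frac{\Theta_k}{\sqrt{2\pi}}\int_{u/2}^\infty\frac{e^{-l}}{\sqrt{2l}}\,dl=\Theta_k\bar\Phi(\sqrt u).
\]
The case $u=0$ follows by letting $u\downarrow0$. The ML statistic is at most $T$. \qed

\subsection{Proof of Theorem \ref{t2}}

The substitution $l=A\{x-\log(1+x)\}$ gives
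\begin{equation}\label{Qint}
\frac{\Theta_k}{\sqrt{2\pi}}\int_c^\infty e^{-l}\Lambda_0(l)\,dl
=\frac{A^Ae^{-A}}{\Gamma(A)}\int_{x(c)}^\infty(1+x)^{A-1}e^{-Ax}dx=Q_k(2c).
\end{equation}
Since $w_i=1/(\theta_0+1/\lambda_i)$, either condition in (ii) implies $\max w_i\le2\min w_i$. Parts (i) and (ii) now follow from Lemmas~\ref{l2} and~\ref{l4}.

For (iii), write $G_i=gV_i$, where $g$ is gamma with shape $A$ and $\bm V$ is Dirichlet$(a,\dots,a)$, independent of $g$. With $t=gy$,
\[
L=g-A\log g-\sum\Big\{\frac{V_i}{g^{-1}+yw_i}+a\log(g^{-1}+yw_i)\Big\}.
\]
The sum tends to infinity, uniformly in $\bm V$, as $y\to\infty$ and as $y+g^{-1}\to0$. Its minimum over $y$ therefore converges uniformly in $\bm V$ as $g\to\infty$. With $\Delta=\sum V_i/w_i$, we obtain
\[
T/2=\{g-A-A\log(g/A)\}-J+o(1),\qquad J=A\log\Delta+a\sum\log w_i .
\]
Here $J$ is bounded, and $T/2\le g$. For $g>A$, the term in braces is the value of $T/2$ in a balanced design. By \eqref{Qint} and $x(l)\sim l/A$, we have $Q_k(2c+2z)/Q_k(2c)\to e^{-z}$ as $c\to\infty$, locally uniformly in $z$. Hence $\Prob(T>u)/Q_k(u)\to\E e^{-J}$.

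Finally, computing $\E\exp\{\sum G_i(1-1/w_i)\}$ directly and by integrating out $g$ gives the classical identity $\E\Delta^{-A}=\prod w_i^a$. Thus $\E e^{-J}=1$. \qed

\subsection{Proof of Theorem \ref{t3}}

Let $\xi=\sum_{i\le k}G_i/\sum_{i\le n}G_i$, and let $\bm V$ be as above. Then $\xi\sim\mathrm{Beta}(A,a_0)$ with $a_0=\nu/2$, independently of $\bm V$. Write $T(g\bm V)$ for the statistic \eqref{L} evaluated at $G_i=gV_i$. It is continuous and nondecreasing in $g$.

(i) Let $n'=n/2$ for REML and $n'=N/2$ for ML, so that $n'\ge A+a_0$. By convexity, $-\log(1-\xi z)\le-z\log(1-\xi)$ for $0\le z\le1$. Taking $z=\sum V_is_i$ shows that the statistic is at most $T(\Omega\bm V)$, where $\Omega=-n'\log(1-\xi)$. Note that $2\Omega$ has the law of $2n'\log(1+kF_{k,\nu}/\nu)$.

The density of $\Omega$ is proportional to $e^{-a_0y/n'}(1-e^{-y/n'})^{A-1}$. Its ratio to the density of $g$ has logarithmic derivative
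\[
1-\frac{a_0}{n'}+(A-1)\Big\{\frac1{n'(e^{y/n'}-1)}-\frac1y\Big\}\ge\frac{A-(A-1)_+/2}{n'}>0,
\]
because the expression in braces lies in $[-1/(2n'),0]$. Since $\Psi'(p)$ is this ratio at the upper $p$-quantile of $g$, the increasing function $\Psi$ is concave. Given $\bm V$, the event $T(g\bm V)>u$ is an upper half-line in $g$. Jensen's inequality therefore gives
\[
\Prob\{T(\Omega\bm V)>u\}=\E\,\Psi\big(\Prob\{T(g\bm V)>u\mid\bm V\}\big)\le\Psi\big(\Prob(T>u)\big).
\]

(ii) Here $T^\circ=T(n'\xi\bm V)$ with $n'=A+a_0$. We bound a density ratio, in the manner of Diaconis and Freedman~\cite{DF}. The density of $n'\xi$ divided by that of $g$ is
\[
\frac{\Gamma(n')}{\Gamma(a_0)\,n'^A}\,(1-y/n')^{a_0-1}e^y,\qquad 0<y<n'.
\]
It is largest at $y=A+1$, where it equals $q(n')/q(a_0-1)$ with $q(x)=\Gamma(x+1)e^xx^{-x}$. The Stirling ratio $q(x)/\sqrt x$ is decreasing, so the maximum is at most $\{n'/(a_0-1)\}^{1/2}=\{n/(\nu-2)\}^{1/2}$. \qed

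\section{Proofs of Auxiliary Lemmas}

\subsection{Proof of Lemma \ref{l1}}

Let $f$ be the density of $S$ and let $U(x)=\E(S\,1\{S>x\})$. Then $U'(x)=-xf(x)$, so $0\le U\le U(0)=\E S_+$. For a nonempty index set $\mathcal P$ put
\[
H_{\mathcal P}(z)=a\sum_{i\in\mathcal P}\frac{s_i^2}{1+s_iz},\qquad I_{\mathcal P}=H_{\mathcal P}(0),
\]
and write $H$ for the sum over all indices. The Laplace transform of $f$ is $\hat f(z)=e^{zM}\prod(1+s_iz)^{-a}$, where $M=a\sum s_i$. That of $U$ is $\hat f'(z)/z=H(z)\hat f(z)$, and that of $a\sum_{\mathcal P}s_i^2f_i$ is $H_{\mathcal P}(z)\hat f(z)$.

Suppose that $\mathcal P=\{i:s_i\ge s_0\}$ for some $s_0$. We claim that $H_{\mathcal P}/H$ is the Laplace transform of a nonnegative measure on $[0,\infty)$. This is trivial if $\mathcal P$ contains all indices, so assume that it does not. The ratio has a positive limit at infinity and removable singularities at the points $-1/s_i$. Its poles are the zeros of $H$. These are simple, with one between each pair of consecutive poles of $H$, and $H'<0$ there.

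Let $-\zeta$ be such a zero. If $\zeta>1/s_i$ for all $i\in\mathcal P$, then $H_{\mathcal P}(-\zeta)<0$. Otherwise $\zeta<1/s_i$ for all $i\notin\mathcal P$, and again $H_{\mathcal P}(-\zeta)=-H_{\mathcal P^c}(-\zeta)<0$. All residues $H_{\mathcal P}(-\zeta)/H'(-\zeta)$ are thus positive, and partial fractions prove the claim.

The measure has total mass $I_{\mathcal P}/I$, and its convolution with $U$ is $a\sum_{\mathcal P}s_i^2f_i$. Both functions are continuous, so
\begin{equation}\label{top}
a\sum_{i\in\mathcal P}s_i^2f_i(0)\le\frac{I_{\mathcal P}}{I}\,\E S_+ .
\end{equation}

Next, $\E\{Y_i\varphi(S)\}=a\,\E\varphi(S+s_i\mathcal E)$ for bounded $\varphi$. Hence
\[
\frac{\partial\,\E S_+}{\partial s_i}=a\{\Prob(S+s_i\mathcal E>0)-\Prob(S>0)\}=as_if_i(0).
\]
By \eqref{top}, the ratio $\E S_+/\sqrt I$ does not decrease when the largest of the $s_i$ are lowered together. Repeating this until all $s_i$ are equal gives
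\[
\frac{\E S_+}{\sqrt I}\le\frac{\E(\sum Y_i-A)_+}{\sqrt A}=\frac{A^{A-1/2}e^{-A}}{\Gamma(A)}=\frac{\Theta_k}{\sqrt{2\pi}} .
\]
With \eqref{top}, this proves the lemma for $g(s)=1\{s\ge s_0\}$. On $\{s_1,\dots,s_k\}$, every admissible $g$ is a nonnegative combination of such indicators. \qed

\subsection{Proof of Lemma \ref{l2}}

Let $\chi:\mathbb R\to[0,1]$ be smooth and nondecreasing, with bounded derivative, and zero on $(-\infty,c]$. Let $\eta$ be a smooth, even, unimodal probability density on $[-1,1]$. Put $\eta_\varepsilon(y)=\eta(y/\varepsilon)/\varepsilon$, and let $N_\varepsilon$ be its distribution function. Fix $\tau_0<\tau_1$.

\emph{Step 1: upcrossings.} On every path,
\[
\chi\Big(\max_{[\tau_0,\tau_1]}L\Big)\le\chi(L(\tau_0))+\int_{\tau_0}^{\tau_1}\chi'(L)\,\dot L_+\,d\tau .
\]
Replacing $\dot L_+$ by $\dot LN_\varepsilon(\dot L)$ changes the integral by $O(\varepsilon)$, uniformly over paths. Integration by parts then yields
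\begin{equation}\label{rice}
\E\chi\Big(\max_{[\tau_0,\tau_1]}L\Big)\le\E\chi(L(\tau_0))+\E\chi(L(\tau_1))
+\int_{\tau_0}^{\tau_1}\E\{\chi(L)\eta_\varepsilon(\dot L)(-\ddot L)\}\,d\tau+O(\varepsilon).
\end{equation}

\emph{Step 2: change of measure.} For fixed $\tau$, substitute $G_i=(1+x_i)Y_i$. An expectation over $\bm G$ becomes an expectation over independent gamma variables $Y_i$ with shape $a$, with the extra factor $e^{-L}$. With
\[
S=\sum s_i(Y_i-a),\qquad B=\sum s_i^2Y_i,\qquad C=\sum s_i^3Y_i,
\]
the quantities $L$, $\dot L$ and $-\ddot L$ become $\sum x_iY_i-K$, $S$ and $2B-I-S$. In the rest of Steps 2--4, expectations are over $\bm Y$, and $L$ stands for $\sum x_iY_i-K$.

For a continuous function $F$ of $(\tau,\bm Y)$ define $\langle F\rangle=\lim_{\varepsilon\to0}\E\{F\eta_\varepsilon(S)\}$. To see that the limit exists, write $Y_i=(M+y)V_i/s_i$ with $\bm V$ in the simplex and $y=S$. Then
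\[
\E\{F\eta_\varepsilon(S)\}=\int\eta_\varepsilon(y)\,\frac{(M+y)^{A-1}}{\Gamma(A)\prod s_i^a}\,\E_{\bm V}\big(Fe^{-\sum Y_i}\big)\,dy,
\]
where $\bm V$ is Dirichlet$(a,\dots,a)$. The factor multiplying $\eta_\varepsilon$ is continuous in $(\tau,y)$ near $y=0$. So the limit exists, uniformly on $[\tau_0,\tau_1]$, and is unchanged if $\eta_\varepsilon(y)$ is replaced by the probability density $-y\eta_\varepsilon'(y)$. Also $\langle Y_i\rangle=af_i(0)$ in the notation of Lemma~\ref{l1}. The integral in \eqref{rice} converges to
\begin{equation}\label{lim}
\int_{\tau_0}^{\tau_1}\langle e^{-L}\chi(L)(2B-I)\rangle\,d\tau .
\end{equation}

\emph{Step 3: an identity.} Let $\omega=\omega(\tau,L)$ be smooth, with partial derivatives $\omega_\tau$ and $\omega_l$. We claim that
\begin{equation}\label{key}
\frac d{d\tau}\langle B\omega\rangle=\big\langle B\omega_\tau+(B-C)\omega+(L+D)(2B-I)\omega_l\big\rangle .
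\end{equation}
With $\bm Y$ held fixed, the $\tau$-derivatives of $B$, $L$ and $S$ are $2(B-C)$, $L+D$ and $S-B+I$. Therefore
\[
\frac d{d\tau}\E(B\omega\eta_\varepsilon)
=\E\big[\{2(B-C)\omega+B\omega_\tau+B(L+D)\omega_l\}\eta_\varepsilon+B\omega S\eta_\varepsilon'-B(B-I)\omega\eta_\varepsilon'\big],
\]
where $\eta_\varepsilon$ and $\eta'_\varepsilon$ are evaluated at $S$.

Integration by parts for the gamma law gives $\E(SF)=\E(\mathcal DF)$, where $\mathcal D=\sum s_iY_i\,\partial/\partial Y_i$. We have $\mathcal DS=B$ and $\mathcal DB=C$. Because $x_is_i=x_i-s_i$, we also have $\mathcal DL=L+D-S$. Taking $F=(B-I)\omega\eta_\varepsilon$, we find
\[
-\E\{B(B-I)\omega\eta_\varepsilon'\}=\E\big[\{C\omega+(B-I)(L+D-S)\omega_l-S(B-I)\omega\}\eta_\varepsilon\big].
\]
Substitute this above and let $\varepsilon\to0$. The terms containing $S\eta_\varepsilon$ vanish, and $\E(B\omega S\eta'_\varepsilon)\to-\langle B\omega\rangle$. The convergence is uniform in $\tau$, which proves \eqref{key}.

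\emph{Step 4: choice of $\omega$.} Take
\[
\omega(\tau,L)=\int_c^{\max(L,c)}\frac{e^{-l}\chi(l)}{l+D}\,dl,
\]
so that $(L+D)\omega_l=e^{-L}\chi(L)$. Write $R_l=l+D$ and $\rho_l=I/R_l$. Since $\dot D=I$ and $B-C=\sum s_i^2r_iY_i$,
\begin{align*}
-B\omega_\tau-(B-C)\omega
&=\int_c^{\max(L,c)}\frac{e^{-l}\chi(l)}{R_l}\sum Y_is_i^2(\rho_l-r_i)\,dl\\
&\le\int_c^\infty\frac{e^{-l}}{R_l}\sum Y_is_i^2(\rho_l-r_i)_+\,dl .
\end{align*}
Apply Lemma~\ref{l1} with $g(s)=(\rho_l-1+s)_+$ and use \eqref{key}. It follows that \eqref{lim} is at most
\[
\langle B\omega\rangle\big|_{\tau=\tau_1}+\frac{\Theta_k}{\sqrt{2\pi}}\int_c^\infty e^{-l}\Lambda(l)\,dl .
\]

\emph{Step 5: limits.} Lemma~\ref{l1} gives $\langle B\rangle\le\sqrt I\le\sqrt A$. Also $\omega\le1/D$, and $D\to\infty$ as $\tau\to\infty$. Hence the boundary term vanishes as $\tau_1\to\infty$. For each $\bm G$, we have $L(\tau_0)\to0$ as $\tau_0\to-\infty$ and $L(\tau_1)\to-\infty$ as $\tau_1\to\infty$. So the first two terms on the right of \eqref{rice} vanish as well. This bounds $\E\chi(T/2)$ by the required integral, and we let $\chi$ increase to the indicator of $(c,\infty)$. \qed

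\subsection{Proof of Lemma \ref{l3}}

We construct a nonnegative, locally Lipschitz function $W+P$ of $\tau$ that tends to $(2c)^{-1/2}$ as $\tau\to-\infty$ and satisfies
\begin{equation}\label{goal}
\dot W+\dot P+h\le0\quad\text{almost everywhere}.
\end{equation}
Integrating \eqref{goal} proves the lemma.

\emph{Step 1: the function $W$.} Put $\delta=1-\rho$, $\bar s=\sum s_i^3/\sum s_i^2$ and $\psi_3(s)=\psi(s)-s^2/2$. Then
\[
\dot R=\rho R,\qquad \dot I=2I(1-\bar s),\qquad \dot\rho=\rho(2-2\bar s-\rho),\qquad \frac d{d\tau}\psi_3(s_i)=s_i^3,
\]
and $h=R^{-3/2}\rho^{-1/2}a\sum s_i^2(s_i-\delta)_+$. The quantity
\[
\gamma=2R-I=R(1+\delta)=2c+2a\sum\psi_3(s_i)
\]
is positive and increasing. In particular $0<\rho<2$, and $\kappa=\gamma^{-3/2}$ is decreasing.

Define $W=\gamma^{-1/2}$ when $\rho\le1$ and $W=\sqrt I/R$ when $\rho\ge1$. The two expressions agree at $\rho=1$, which occurs only at isolated points because $\rho$ is analytic and not constant. Moreover,
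\begin{equation}\label{Wdot}
\dot W=-\kappa\,a\sum s_i^3\quad(\rho<1),\qquad \dot W=-h\quad(\rho>1).
\end{equation}
For $\rho<1$ the decrease of $W$ can be smaller than $h$. The function $P$ carries an earlier surplus forward to cover this.

\emph{Step 2: the function $P$.} Let
\[
\mu(\rho)=\min\Big\{\frac25\sqrt\rho,\ \frac{2(1-\rho)_+}{(2-\rho)^2}\Big\},\qquad
\zeta(\rho)=\rho^{-3/2}\int_0^\rho\mu(y)\,dy .
\]
Since $\mu(\rho)/\sqrt\rho$ is nonincreasing,
\begin{equation}\label{zeta}
\zeta'\le0,\qquad \zeta\le\tfrac4{15},\qquad \tfrac32\zeta+\rho\zeta'=\mu/\sqrt\rho .
\end{equation}
Define
\[
P=a\sum\min\big\{\kappa\psi_3(s_i),\ \zeta(\rho)R^{-3/2}s_i^3\big\}.
\]
As $\tau\to-\infty$, we have $W\to(2c)^{-1/2}$ and $P\to0$.

Let $\mathcal C$ be the set of $i$ for which the second entry is strictly the smaller, that is,
\begin{equation}\label{C}
\zeta(1+\delta)^{3/2}<\psi_3(s_i)/s_i^3=\tfrac13+\tfrac14s_i+\tfrac15s_i^2+\cdots .
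\end{equation}
The indicator of $\mathcal C$ is a nondecreasing function of $s_i$. If $\rho\ge1$, then $\mathcal C$ contains every index. If $\rho<1$, it contains every $i$ with $s_i\ge\delta$, because
\[
\tfrac4{15}(1+\delta)^{3/2}\le\tfrac4{15}+\tfrac25\delta+\tfrac1{10}\delta^2<\tfrac13+\tfrac14\delta+\tfrac15\delta^2 .
\]
Here the last inequality holds since the difference is a quadratic with negative discriminant. Thus indices outside $\mathcal C$ contribute nothing to $h$.

At almost every $\tau$, a minimum of two smooth functions has the derivative of any entry that attains it. For $i\notin\mathcal C$ this derivative is at most $\kappa s_i^3$. For $i\in\mathcal C$ it is
\[
R^{-3/2}s_i^3\big\{3r_i\zeta-\tfrac32\rho\zeta+\rho(2-2\bar s-\rho)\zeta'\big\}.
\]
Chebyshev's sum inequality with weights $s_i^2$ gives $\bar s\sum_{\mathcal C}s_i^3\le\sum_{\mathcal C}s_i^4$. As $\zeta'\le0$, replacing $\bar s$ by $s_i$ can only increase the sum over $\mathcal C$. By \eqref{zeta}, the braces then equal $(2r_i-\rho)\mu/\sqrt\rho$. Hence
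\begin{equation}\label{Pdot}
\dot P\le\kappa\,a\sum_{i\notin\mathcal C}s_i^3+R^{-3/2}\rho^{-1/2}\mu\,a\sum_{i\in\mathcal C}s_i^3(1+\delta-2s_i).
\end{equation}
For $\rho>1$ the right side is zero, and \eqref{goal} follows from \eqref{Wdot}. For $\rho<1$ it remains to show that, for $s=s_i$ with $i\in\mathcal C$,
\begin{equation}\label{star}
F(s):=\mu(1+\delta-2s)+(1-\delta/s)_+\le\sqrt\rho\,(1+\delta)^{-3/2}.
\end{equation}

\emph{Step 3: proof of \eqref{star}.} There are three cases.

(a) Let $s\le\delta$. By \eqref{zeta}, $\mu\le\frac32\zeta\sqrt\rho$, so $F(s)\le3(1-s)\zeta\sqrt\rho$. By \eqref{C}, $\zeta(1+\delta)^{3/2}<1/\{3(1-s)\}$. This gives \eqref{star}.

(b) Let $s>\delta\ge0.55$. Here $\mu=\frac25\sqrt\rho$ and $F'(s)\ge\delta-2\mu\ge0.55-0.8\sqrt{0.45}>0$. Thus $F(s)\le F(1)=\rho(1-\mu)$. With $y=\sqrt\rho$, it suffices to show that
\[
y\,(1-\tfrac25y)\,(2-y^2)^{3/2}\le1\qquad(0<y<1).
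\]
The left side is log-concave. At $y=0.6$ its value is below $0.958$, and its logarithmic derivative lies in $(0,0.043)$. It is therefore at most $0.958\,e^{0.043\times0.4}<1$.

(c) Let $s>\delta$ and $\delta<0.55$. Put
\[
\phi=\frac{\mu(1+\delta)^2}{2\delta}=\min\Big\{1,\ \frac{(1+\delta)^2\sqrt{1-\delta}}{5\delta}\Big\}.
\]
From $2\mu s+\delta/s\ge2\sqrt{2\mu\delta}$ we get
\[
F(s)\le\frac\rho{1+\delta}+\frac{2\delta}{1+\delta}\big(1-\sqrt\phi\big)^2 .
\]
On the other hand,
\[
\frac{\sqrt\rho}{(1+\delta)^{3/2}}-\frac\rho{1+\delta}
=\frac{\sqrt\rho\,(1-\sqrt{1-\delta^2})}{(1+\delta)^{3/2}}\ge\frac{\sqrt\rho\,\delta^2}{2(1+\delta)^{3/2}} .
\]
So it suffices that
\[
\big(1-\sqrt\phi\big)^2\le\frac\delta4\Big(\frac{1-\delta}{1+\delta}\Big)^{1/2}.
\]
On $(0,0.55]$, $\phi$ is nonincreasing in $\delta$ and the right side is increasing.
\begin{itemize}
\item For $\delta\le1/4$, we have $\phi=1$.
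\item For $1/4\le\delta\le1/3$, we have $\phi>0.87$. The left side is below $0.005$ and the right side is above $0.048$.
\item For $1/3\le\delta\le0.55$, we have $\phi>0.585$. The left side is below $0.056$ and the right side is above $0.058$.
\end{itemize}
This proves \eqref{star}, and hence the lemma. \qed

\subsection{Proof of Lemma \ref{l4}}

For $\bm z\in[0,1)^k$ put
\[
\pi(\bm z)=\frac{(a\sum z_i^2)^{1/2}}{c+a\sum\psi(z_i)},\qquad
W_*(\tau)=\max\{\pi(\bm z):z_i\ge s_i(\tau)\text{ for all }i\}.
\]
The maximum exists because $\pi\to0$ when a coordinate tends to one. The function $W_*$ is nonincreasing. Since $y\mapsto\psi(\sqrt y)$ is convex, the unconstrained maximum of $\pi$ is attained at equal coordinates. Differentiation shows that their common value satisfies $z/(1-z)=x(c)$ and that the maximum is $\Lambda_0(c)$. Consequently
\begin{equation}\label{Wint}
\int_{-\infty}^\infty(-\dot W_*)\,d\tau\le\Lambda_0(c).
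\end{equation}

Fix a point $\tau$ at which $W_*$ is differentiable, and a maximizer $\bm z$. Let $I_*=a\sum z_i^2$, $R_*=c+a\sum\psi(z_i)$ and $\rho_*=I_*/R_*$. Since
\[
\frac{\partial\log\pi}{\partial z_i}=\frac{az_i(1-z_i-\rho_*)}{I_*(1-z_i)},
\]
optimality gives $1-z_i=\min(r_i,\rho_*)$. Replacing $z_i$ by $s_i(\tau-\varepsilon)$ for those $i$ with $r_i<\rho_*$ gives a feasible point at $\tau-\varepsilon$. Letting $\varepsilon\downarrow0$, we obtain
\begin{equation}\label{env}
-\dot W_*\ge\frac{a\sum s_i^2(\rho_*-r_i)_+}{R_*\sqrt{I_*}} .
\end{equation}

If $z_i>s_i$, then $\psi'(y)=y/(1-y)\le y/\rho_*$ on $[s_i,z_i]$. Hence $R_*-R\le(I_*-I)/(2\rho_*)$. With $j=I/I_*\in(0,1]$, this reads $R/R_*\ge(1+j)/2$. It follows that
\begin{equation}\label{cmp}
\frac{(\rho-r_i)_+}{R\sqrt I}\le\frac{2}{(1+j)\sqrt j}\cdot\frac{1}{R_*\sqrt{I_*}}\Big(\frac{2j}{1+j}\rho_*-r_i\Big)_+ .
\end{equation}
The last factor is at most $\frac{2j}{1+j}(\rho_*-r_i)_+$, and $4\sqrt j/(1+j)^2\le3\sqrt3/4$. By \eqref{env}, $h\le-\frac{3\sqrt3}4\dot W_*$. The first assertion now follows from \eqref{Wint}.

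Suppose next that $\max w_i\le2\min w_i$, so that $\min r_i\ge\frac12\max r_i$. If $z_i=s_i$ for all $i$, then \eqref{env} states that $h\le-\dot W_*$. Otherwise some $r_i$ exceeds $\rho_*$, and so every $r_i\ge\rho_*/2$. The last factor in \eqref{cmp} is then at most
\[
\frac{(3j-1)_+}{1+j}\,(\rho_*-r_i)_+ .
\]
With $y=\sqrt j$,
\[
(1+j)^2\sqrt j-2(3j-1)=(1-y)^2(y^3+2y^2+5y+2)\ge0 .
\]
Thus $h\le-\dot W_*$ in this case too, and \eqref{Wint} completes the proof. \qed

\end{document}
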